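# Proportional Division with $n-2$ Shared Objects: Generalized Binary Valuations and an Unbounded Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goods can always be divided proportionally among $n$ agents with additive valuations if $n-1$ of the goods may be shared. We ask when $n-2$ shared objects are enough. Bismuth, Bliznets and Segal-Halevi answered this in polynomial time for three agents with equal-sum generalized binary valuations. We give a strongly polynomial algorithm for all generalized binary valuations, where $n\ge3$ is part of the input. For $n\ge4$ the answer is given by an explicit criterion.

We also prove two hardness results for general additive valuations. When $n$ is part of the input, the problem is strongly NP-complete, even if the positive values of each object agree up to a factor of $1+1/n$. Its envy-free version is NP-complete for every fixed $n\ge 3$.

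## 1. Introduction

Suppose that the heirs of an estate have to divide flats, fields and paintings. Each asset has an appraised price, and each heir has a use for only some of the assets. An exactly fair division may force some assets into joint ownership, which the heirs would rather avoid. With $n$ heirs, $n-1$ jointly owned assets always suffice, and sometimes that many are needed. The first question beyond this worst case is the following.

> (*) *Given $n$ agents and $m$ goods, is there a fair allocation in which at most $n-2$ objects are shared?*

For fixed $n\geq 3$, every smaller bound gives an NP-hard problem, even with identical valuations [2].

The heirs above have *generalized binary* valuations: each agent values each object either at its price or at zero. The main result of Bismuth, Bliznets and Segal-Halevi [1] solves (*) in polynomial time for proportionality, when there are three such agents and their total values are equal. They ask about every fixed $n$, about general additive valuations, and about other fairness notions.

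**Section 4** solves (*) for proportionality and all generalized binary valuations. The totals need not be equal, and the running time is polynomial in $n$ as well as in $m$. For $n\geq4$, a single pigeonhole argument accounts for every negative instance. The result also holds if each agent demands any amount up to her proportional share.

**Section 5** turns to general additive valuations. Unless P = NP, no algorithm polynomial in both $n$ and the input length exists once the agents may disagree slightly about the prices. For envy-freeness, (*) is NP-complete for every fixed $n\ge3$, which answers another question of [1].

Table 1 compares these results with the earlier ones.

| Valuations | Fairness | Agents | Complexity |
|---|---|---|---|
| Identical | PROP | fixed $n\ge3$ | polynomial [2] |
| Equal-sum generalized binary | PROP | $n=3$ | polynomial [1] |
| Generalized binary | PROP | unbounded $n\geq3$ | **strongly polynomial** (Theorem 1) |
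| Additive | PROP | unbounded | **strongly NP-complete** (Theorem 2) |
| Additive | EF | fixed $n\ge3$ | **NP-complete** (Theorem 3) |

*Table 1. Fair allocation of goods with at most $n-2$ shared objects.*

## 2. Related work

### 2.1 Exact fairness with shared objects

The Adjusted Winner procedure of Brams and Taylor [4] shares at most one object between two agents. Sandomirskiy and Segal-Halevi [3] minimize sharing among fair and fractionally Pareto-optimal allocations, for fixed $n$ and non-degenerate valuations. We use their view of an allocation as an acyclic graph. Their algorithm does not cover our setting, since generalized binary valuations are highly degenerate.

For identical valuations, Rudoy [5] solved (*) for three agents. Bismuth, Makarov, Segal-Halevi and Shapira [2] solved it for every fixed $n$ by means of approximation schemes. They found that the critical instances have large objects of nearly equal size, whose number satisfies a divisibility condition. Our Lemma 3 rests on the same phenomenon. The three-agent algorithm of [1] is a case analysis that calls the algorithm of [2].

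### 2.2 Scheduling and subsidies

We use Graham's longest-processing-time (LPT) rule [6]. Our criterion adapts a classical pigeonhole bound on the makespan; see, for example, [7]. In Lemma 4 the shared objects act as money that compensates for bounded differences between bundles. This idea comes from fair division with subsidies [8, 9].

## 3. Preliminaries

### 3.1 Allocations and fairness

The agents are $[n]$ and the objects are $M=[m]$. Agent $i$ has a rational value $v_{i,o}\ge0$ for object $o$, and $V_i=\sum_o v_{i,o}$. An *allocation* gives her a fraction $z_{i,o}\geq0$ of each object, with $\sum_i z_{i,o}=1$. Utilities are linear and additive. An object is *shared* if at least two agents hold a positive fraction of it.

An allocation is *proportional* (PROP) if each agent $i$ gets utility at least $V_i/n$. It is *envy-free* (EF) if nobody prefers another bundle to her own. EF implies PROP. An allocation is *fractionally Pareto-optimal* (fPO) if no allocation is better for some agent and worse for none.

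The decision problems below are in NP. Once the shared objects and the owners of the other objects are guessed, a linear program remains.

### 3.2 Types of utilities

Valuations are *generalized binary* if each object has a *size* $p_o>0$ and $v_{i,o}\in\{0,p_o\}$ for all $i$. Let $M_i$ be the set of objects that $i$ values positively. Put $M_X=\bigcup_{i\in X}M_i$ and $M_{-a}=M_{[n]\setminus\{a\}}$.

An object is *common* if every agent values it. A pair $(i,o)$ with $o\notin M_i$ is a *zero* on $o$. We write $p(A)=\sum_{o\in A}p_o$, and likewise for other vectors.

## 4. Generalized Binary Valuations

In this section $n\ge 3$. Objects that nobody values are given away whole and ignored. The others are numbered so that $p_1\ge\dots\ge p_m$.

Each agent has a rational *demand* $t_i$ with $0\le t_i\le V_i/n$. Proportionality is the case $t_i=V_i/n$. Define
$$T_a=p(M_{-a})-\sum_{i\ne a}t_i,\qquad W_j=p_{jn-j}+\dots+p_{jn-1}.$$
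Thus $T_a$ bounds how much agent $a$ can take of the objects that others value. The number $W_j$ is the total size of the $j$ smallest among the $jn-1$ largest objects.

**Definition 1.** An integer $j\ge1$ is *blocking* if $jn-1\le m$, the objects $1,\dots,jn-1$ are all common, and $W_j>T_a$ for every agent $a$.

**Theorem 1.** *Consider $n\ge3$ agents, where $n$ is part of the input, with generalized binary valuations and demands $0\le t_i\le V_i/n$.*

*(a) A strongly polynomial algorithm decides whether the demands can be met with at most $n-2$ shared objects. If so, it finds such an allocation that is also fPO.*

*(b) For $n\ge4$, such an allocation exists if and only if no integer is blocking. This can be tested with $O(nm+m\log m)$ operations.*

The proof first shows that small objects may be treated as freely divisible. Among the large objects there are then fewer than $n/2$ zeros. This lets us pack the large objects by size alone and choose the owners of the bundles afterwards.

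### 4.1 Flows and small objects

A *flow* is an allocation that meets all demands and gives each agent only parts of objects that she values. We measure parts in units of size. A flow is *good* if at most $n-2$ objects are shared.

A flow always exists: split each object equally among the agents who value it. Every flow maximizes the sum of utilities, so it is fPO. Any allocation that meets the demands becomes a flow if, for each object, we hand the parts held by agents who do not value it to one agent who does. This creates no new shared object. Our task is therefore to find a good flow.

**Lemma 1.** *If some $j$ is blocking, there is no good flow.*

*Proof.* In a good flow, at least $(j-1)n+1$ of the objects $1,\dots,jn-1$ are unshared. Some agent $a$ holds $j$ of them. These lie in $M_{-a}$ and have total size at least $W_j$. The other agents together get at most $p(M_{-a})-W_j<\sum_{i\ne a}t_i$, a contradiction. ∎

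The *slack* is $\sigma=p(M)-\sum_i t_i\geq0$. It limits the zeros:
$$\sum_{\text{zeros }(i,o)}p_o=\sum_i\bigl(p(M)-V_i\bigr)\le n\sigma. \tag{1}$$
Put $\theta=\sigma$ if $n=3$ and $p(M)<12\sigma$, and put $\theta=2\sigma$ otherwise. Call an object *large* if its size exceeds $\theta$.

**Lemma 2.** *From a flow with at most $n-2$ shared large objects, a good flow can be computed in strongly polynomial time.*

*Proof.* Join each agent to the objects of which she holds a part. While this bipartite graph has a cycle, shift equal amounts around the cycle until one part vanishes. No agent's total changes, and no object gains a holder.

If the resulting forest has $c$ components, then
$$\sum_o(\text{number of holders of }o-1)=n-c.$$
Suppose the flow is not good. Then $c=1$, and exactly $n-1$ objects are shared, each by two agents. We regard these objects as the edges of a tree on $[n]$. By assumption, some edge has size at most $\theta$. In particular, $\sigma>0$.

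*Step 1: moving the slack.* Deleting an edge $g$ splits the agents into two *sides* $X$ and $Y$. Let $\mu(X)$ be $t(X)$ minus the size of the objects held entirely within $X$. Then
$$\mu(X)+\mu(Y)+\sigma=p_g. \tag{2}$$

For a vector $\rho\ge0$ with $\rho([n])=\sigma$, define $f^\rho$ as follows. The unshared objects stay in place. For each edge and each of its sides $X$, the endpoint in $X$ gets $\mu(X)+\rho(X)$ of that edge.

By (2), every edge is fully distributed. Every side $X$ gets $t(X)+\rho(X)$ in total. The complement of an agent is a disjoint union of sides, so agent $i$ gets $t_i+\rho_i$. Hence $f^\rho$ is a flow whenever its parts are nonnegative. Our current flow has this form, with $\rho$ its vector of surpluses.

Suppose $\mu(X)\le0$ for some side $X$. Move $\rho$ along a segment to a vector supported outside $X$, and stop when some part first vanishes. This gives a good flow.

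We may therefore assume that $\mu$ is positive on all sides. By (2), every edge is larger than $\sigma$. This is impossible if $\theta=\sigma$, so from now on $\theta=2\sigma$.

*Step 2: bypassing an edge.* Let $g$ be an edge with $p_g\le2\sigma$ and sides $X,Y$. By (2), both $\mu(X)$ and $\mu(Y)$ are below $\sigma$.

Suppose some $i\in X$ values an edge $h$ with both endpoints in $Y$. Let $k$ be an endpoint of $h$, and take the flow $f^\rho$ with $\rho_k=\sigma$. In it, $k$ holds more than $\sigma$ of $h$, and $X$ holds $\mu(X)$ of $g$.

Transfer an amount $\delta$ of $h$ from $k$ to $i$. Along the tree path from $i$ to the endpoint of $g$ in $Y$, let each agent pass $\delta$ of the next edge to the next agent. Choose $\delta$ to be the smallest of the parts being reduced on this path.

Then $\delta\le\mu(X)<\sigma$, so all demands remain met. An edge of the path becomes unshared, and $h$ was already shared. The new flow is good. The same argument applies with $X$ and $Y$ exchanged.

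*Step 3: counting zeros.* Suppose Step 2 applies to no edge. Every edge of size at most $2\sigma$ then yields
$$|X|(|Y|-1)+|Y|(|X|-1)=2|X||Y|-n$$
zeros on other edges. All edges are larger than $\sigma$, so (1) gives $|X||Y|<n$. Thus one side is a single leaf, who values none of the other $n-2$ edges.

Let $n\geq4$. If exactly one edge has size at most $2\sigma$, its leaf has $n-2$ zeros on objects larger than $2\sigma$. If two edges do, their leaves have $2(n-2)$ zeros on objects larger than $\sigma$. In both cases the sum in (1) exceeds $2(n-2)\sigma\ge n\sigma$, a contradiction.

It remains to treat $n=3$ with $p(M)\ge12\sigma$. Name the agents so that $g$ joins 1 and 2, the other edge $h$ joins 2 and 3, and agent 1 does not value $h$. Since $t_1,t_2\le p(M)/3$, we have $t_3\ge p(M)/3-\sigma\ge3\sigma$.

Let $y$ be agent 2's part of $h$. By (1), the non-common objects have total size at most $3\sigma$. Agent 3 therefore holds common objects of total size at least $t_3-(3\sigma-y)\ge y$, all unshared. Let her take the rest of $h$ and give agent 2 an amount $y$ of these objects, cutting at most one.

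If no object is cut, the flow is good. Otherwise the new tree consists of $g$ and a common object, and Step 1 or Step 2 succeeds on it. ∎

### 4.2 Packing the large objects

The *load* of a bundle is its total size. The LPT rule takes the objects in order of decreasing size and adds each to a currently lightest bundle.

**Lemma 3.** *Let $n-1\le b\le m$, $P=p_1+\dots+p_b$ and $q=p_{n-1}$. In strongly polynomial time, $\{n-1,\dots,b\}$ can be partitioned into $n$ possibly empty bundles whose loads differ by at most $q$, such that one of the following holds.*

*(i) Every load is at most $P/n$.*

*(ii) A heaviest bundle is $\{jn-j,\dots,jn-1\}$ for some $j\geq1$, and $nW_j\le P+p_{jn-1}$.*

*Proof.* Run LPT on $n-1,\dots,b$. The loads always differ by at most $q$, so we are done if none exceeds $P/n$. Otherwise, stop as soon as an object $r$ raises some bundle $A$ to load $P/n+\delta$ with $\delta>0$. Put
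$$x=p_r,\qquad e=q-x\ge0,\qquad R=p_{r+1}+\dots+p_b.$$

Write the other $n-1$ loads as $P/n-\varphi_i$. Since $A$ was lightest before receiving $r$, we have $\varphi_i\le x-\delta$. Also,
$$\sum_i\varphi_i=p_1+\dots+p_{n-2}+R+\delta\ge(n-2)(x+e)+R+\delta .$$
Bounding all the terms on the left by $x-\delta$ gives $n\delta\le x$. Bounding all but one gives
$$x-\delta\ \ge\ \varphi_i\ \ge\ (n-2)e+R+(n-1)\delta\ \ge\ e+R+\delta. \tag{3}$$
In particular, $e<x$.

The objects placed so far have sizes in $[x,x+e]$. We claim that LPT placed them in rounds, one per bundle, and that bundles with equally many objects differ in load by at most $e$. Suppose this holds at the start of a round. Since $e<x$, a bundle served in this round is heavier than every bundle not yet served. Of two served bundles, the earlier was lighter by an amount in $[0,e]$ and received an object larger by an amount in $[0,e]$. Their loads again differ by at most $e$, which proves the claim.

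By (3), $A$ exceeds every other bundle by more than $e$. Hence $r$ is the first object of its round. With $j=|A|$, this gives $r=jn-1$.

Let $J=\{jn-j,\dots,jn-1\}$. While $p(A)>P/n$ and $A\ne J$, swap an object of $A\setminus J$ with an object of $J\setminus A$. There are at most $j$ swaps. Each moves a load between $0$ and $e$ from $A$ to another bundle, so the total moved is at most $\delta+e$. Finally, add the objects $r+1,\dots,b$ to one bundle other than $A$.

By (3), every bundle other than $A$ still has load at most $P/n$, and all loads lie in $[P/n+\delta-x,\;P/n+\delta]$. They therefore differ by at most $x\le q$. If $p(A)\le P/n$, we have (i). Otherwise $A=J$, and (ii) follows from $n\delta\le x$. ∎

### 4.3 Completing an allocation

Let $A_i\subseteq M_i$ be pairwise disjoint, and let $U$ be the set of remaining objects. By the supply–demand theorem [10], there is a flow in which each $i$ holds all of $A_i$ if and only if
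$$\sum_{i\in X}\bigl(t_i-p(A_i)\bigr)\le p(U\cap M_X)\qquad\text{for all }X\subseteq[n]. \tag{4}$$
One maximum-flow computation tests this and finds the flow.

**Lemma 4.** *Condition (4) holds if there are $q>0$, a set $S\subseteq U$ and an agent $a$ such that:*

*(i) $S$ consists of $n-2$ objects of size at least $q$, and $|S\cap M_X|\ge|X|$ whenever $|X|\le n-2$;*

*(ii) the loads $p(A_i)$ differ by at most $q$;*

*(iii) $A_a$ is a heaviest bundle, and $p(A_a)\le T_a$.*

*Proof.* For $X=[n]\setminus\{a\}$, condition (4) says that $p(A_a\cap M_{-a})\le T_a$. This follows from (iii).

Take any other $X$, and let $Y=[n]\setminus X$. For $i\in X$,
$$nt_i\le V_i\le p(U\cap M_X)+\sum_k p(A_k).$$
Summing over $X$ shows that (4) follows from
$$\sum_{i\in X}\sum_{k\in Y}\bigl(p(A_k)-p(A_i)\bigr)\le|Y|\,p(U\cap M_X). \tag{5}$$

This is trivial if $Y$ is empty. If $|X|\le n-2$, the left side is at most $|X||Y|q$ by (ii), and the right side is at least that by (i).

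Finally, let $Y=\{k\}$ with $k\ne a$. The term with $i=a$ is nonpositive, so the left side is at most $(n-2)q$. By (i) we have $S\subseteq M_X$, so the right side is at least $(n-2)q$. ∎

### 4.4 Four or more agents

*Proof of Theorem 1 for $n\geq4$.* By Lemma 1, we may assume that no integer is blocking. We construct a good flow.

Let $B=\{1,\dots,b\}$ be the set of large objects. If $b\le n-2$, apply Lemma 2 to any flow. So let $b\ge n-1$.

Since $\theta=2\sigma$, inequality (1) shows that there are fewer than $n/2$ zeros on $B$, and hence at most $n-2$. Thus some agent $a_0$ values all of $B$. Moreover, each large object is valued by at least two agents, so $B\subseteq M_{-a}$ for every $a$. Consequently,
$$nT_a\ \ge\ p(M_{-a})+\sum_{i\ne a}p(M_{-a}\setminus M_i)\ \ge\ p(B)+\sum_{i\ne a}p(B\setminus M_i). \tag{6}$$

Put $S=\{1,\dots,n-2\}$ and $q=p_{n-1}$. Suppose that a set of $x$ agents, with $1\le x\le n-2$, values fewer than $x$ objects of $S$. Then $S$ carries at least
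$$x(n-1-x)\ge n-2\ge n/2$$
zeros, which is impossible. So condition (i) of Lemma 4 holds.

Partition $B\setminus S$ by Lemma 3. We choose an agent $a$ who values every object of a heaviest bundle $A^*$ and has $T_a\ge p(A^*)$. There are three cases.

- Outcome (i) holds. Take $a=a_0$ and use (6).
- Outcome (ii) holds, and one of the objects $1,\dots,jn-1$ is not common. Take $a=a_0$. The zero belongs to another agent, so (6) gives $nT_a\ge p(B)+p_{jn-1}\ge nW_j$.
- Outcome (ii) holds, and those objects are all common. Since $j$ is not blocking, some agent $a$ has $T_a\ge W_j$.

Give $A^*$ to $a$. Consider the $n-1$ cyclic shifts of a matching between the other agents and the other bundles. Each zero occurs in at most one shift, and there are at most $n-2$ zeros. So some shift gives every agent only objects that she values.

Lemma 4 extends this assignment to a flow whose shared large objects all lie in $S$. Lemma 2 turns it into a good flow.

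Every step is strongly polynomial. To test the criterion alone, sort the sizes, obtain the $W_j$ from prefix sums, and compute all the $T_a$ with $O(nm)$ operations. ∎

### 4.5 Three agents

Part (b) fails for three agents. Take an object of size 3 valued by agents 1 and 2, and a common object of size 2. The proportional shares are $5/3$, $5/3$ and $2/3$, and no integer is blocking. If the first object is unshared, two agents need $7/3$ from the second. If the second is unshared, it must go to agent 3, and the others need $10/3$ from the first. So there is no good flow.

*Proof of Theorem 1(a) for $n=3$.* Again let $B=\{1,\dots,b\}$ be the set of large objects. If $b\ge12$, then $p(M)\ge12\sigma$. In that case $\theta=2\sigma$, and by (1) there is at most one zero on $B$.

*Case 1: $b\le11$.* Try every way of assigning all large objects, except at most one, to agents who value them. Test (4) for each of these constantly many assignments. If all tests fail, there is no good flow. Otherwise Lemma 2 produces one.

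*Case 2: $b\ge12$ and object 1 is common.* The set $S=\{1\}$ satisfies condition (i) of Lemma 4 with $q=p_2$. Section 4.4 used $n\ge4$ only for this condition and for $\theta=2\sigma$, so its algorithm applies.

*Case 3: $b\ge12$ and object 1 is not common.* We show that a good flow exists. Say that the only zero on $B$ is $(3,1)$. By (1), $p_1\le3\sigma$. Put $S=\{2\}$ and $q=p_2$, and run LPT on $B\setminus\{2\}$. Fix a heaviest bundle $A^*$.

If $A^*\ne\{1\}$, its last object has size at most $p_2$, so the loads differ by at most $p_2$. If $A^*=\{1\}$, the other bundles each contain a large object, so the loads differ by less than $3\sigma-2\sigma<p_2$.

Give agent 3 a bundle that is not $A^*$ and does not contain object 1. Give the other two bundles to agents 1 and 2. By (6), the owner $a$ of $A^*$ satisfies
$$3p(A^*)\le p(B\setminus\{2\})+2p_2\le p(B)+p_1\le3T_a .$$
Lemmas 4 and 2 now give a good flow. ∎

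### 4.6 Smaller and larger demands

The criterion also determines the worst-case cost of giving up one shared object.

**Corollary 1.** *For $n\ge4$ agents with generalized binary valuations, an allocation with at most $n-2$ shared objects that gives each agent $i$ at least*
$$\Bigl(1-\frac1{(n-1)^2}\Bigr)\frac{V_i}{n}$$
*can be found in strongly polynomial time. The factor is best possible.*

*Proof.* These demands satisfy $\sum_{i\ne a}t_i\le\frac{n-2}{n-1}\,p(M_{-a})$, so $T_a\ge p(M_{-a})/(n-1)$. If the objects $1,\dots,jn-1$ are common, then
$$W_j\le\frac{j}{jn-1}\,p(M_{-a})\le T_a.$$
Hence no integer is blocking.

For tightness, take $n-1$ common objects of size 1. One of them is unshared, so some agent gets at most $(n-2)/(n-1)$. This equals the stated bound. ∎

**Remark 1.** Theorem 1 does not extend to arbitrary entitlements given in the input, even for $n=3$, unless P = NP. Take positive integers with even sum $2D$, as objects valued by agents 1 and 2. Add an object of size 1 valued by agents 1 and 3. With $\omega=1/(8D+4)$, the entitlements $(\frac12-\omega,\frac12,\omega)$ give the demands $(D+\frac14,D,\omega)$. The added object must be shared. So one shared object suffices exactly when the integers split into two parts of sum $D$.

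**Open problem 1.** What is the complexity of (*) for envy-freeness with generalized binary valuations?

## 5. General Additive Valuations

In this section $\nu=n-1$, and the *mass* of a bundle is the sum of its fractions. Both reductions use the count behind Lemma 1: among any $jn-1$ objects of which at most $n-2$ are shared, some agent holds $j$ whole objects. The problems we reduce from are NP-complete [11].

### 5.1 PROP allocations: unbounded $n$

**Theorem 2.** *When $n$ is part of the input, deciding whether a PROP allocation with at most $n-2$ shared objects exists is strongly NP-complete for additive valuations. This holds even if the positive values of each object differ by a factor of at most $1+1/n$.*

Under generalized binary valuations, the agent who must hold $j$ whole objects can take the $j$ smallest. With slight disagreements about the sizes, choosing these objects encodes Set Cover.

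Let $\mathcal F$ be a family of $j$ sets with nonempty union $E$. We ask whether at most $k$ of the sets cover $E$, where $1\le k\le j$.

Create $\nu=|E|+j+1$ *ordinary agents*: one for each element, one for each set, and a *root*. The last agent is the *collector*. Put $K=2\nu^3$. The table lists the *main objects* and their *weights* $w_{i,o}$ for ordinary agents. Unlisted weights are zero.

| Main objects | Positive weights |
|---|---|
| $j-1$ *fillers* for each ordinary agent $i$ | $2K$ for $i$ |
| a *link* for each $x\in E$ | $K$ for $x$ and for each set containing $x$ |
| an *open* object for each $F\in\mathcal F$ | $K+\nu-2$ for $F$ and for the root |
| a *closed* object for each $F\in\mathcal F$ | $K+\nu$ for $F$, and $K$ for the root |

There are $\nu(j-1)+|E|+2j=jn-1$ main objects. A *balanced division* removes $j$ of them whole and divides the rest so that each ordinary agent gets mass $j-1/\nu$. Its weight is $\sum_{i,o} w_{i,o}z_{i,o}$. Put
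$$\Omega_0=2K\nu(j-1)+K(\nu-1),\qquad \Omega=\Omega_0+j(\nu-1)-k\ \ge\ \Omega_0+1.$$

**Lemma 5.** *If a cover of size at most $k$ exists, some balanced division has weight at least $\Omega$. Otherwise every balanced division has weight at most $\Omega-1$.*

*Proof.* Call a division *standard* if it has the following form.

- Every filler goes to its own agent.
- Each element $x$ gets $1-1/\nu$ of her link. The remainder goes to one set containing $x$. Let $s_F$ be the number of remainders that $F$ receives.
- For each $F$, exactly one of her open and closed objects is kept. The root gets $(1+s_F)/\nu$ of it, and $F$ gets the rest.

A standard division is balanced. Its weight is $\Omega+k-C$, where $F$ contributes $1$ to $C$ if her open object is kept and $s_F$ otherwise.

Given a cover, keep the open objects of its sets and send all remainders to these sets. Then $C$ is the size of the cover. Conversely, in any standard division the sets with $s_F\ge1$ form a cover of size at most $C$.

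Now suppose that some balanced division has weight above $\Omega-1$. Fix the removed objects. Maximizing the weight is a transportation problem whose supplies and demands are multiples of $1/\nu$. We may therefore assume that all fractions are multiples of $1/\nu$. It suffices to show that this division is standard.

The weight is at most $K$ times the mass on positive-weight pairs, plus $K$ times the mass of fillers held by their own agents, plus $2j\nu$. The first two terms total at most $K(\nu j-1)+K\nu(j-1)=\Omega_0$. If a zero-weight pair were used, or a filler were not wholly with its agent, the weight would be at most
$$\Omega_0-K/\nu+2j\nu<\Omega_0.$$
So neither happens, and each ordinary agent gets mass $1-1/\nu$ from non-fillers.

An element can get this mass only from her link. Hence every link is kept, and its remainder goes to a single set containing the element. A set gets at most $|E|/\nu<1-1/\nu$ from links, so at least one of her two objects is kept. Since $j$ objects are removed, exactly one is kept. The required masses now force the standard form. ∎

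*Proof of Theorem 2.* All weights are at most $L=2K$. Put
$$\varepsilon=\frac1{n^4L^2\Omega},\qquad d=j-\frac1\nu+\frac{\varepsilon(\Omega-1/2)}{\nu}\ <\ j-\frac1n.$$
The collector values each main object at $1$. Ordinary agent $i$ values main object $o$ at $1+\varepsilon w_{i,o}$, with total $V_i'\ge jn-1$. Add a *private* object for $i$, worth $(V_i'-nd)/(n-1)>0$ to her and nothing to anyone else.

Her proportional share is then $d$ plus the value of her private object. The collector's share is $j-1/n$. All values become polynomially bounded integers after multiplication by $2\nu^2/\varepsilon$. Since $\varepsilon L\le1/n$, the stated restriction on the values holds.

Suppose that a cover of size at most $k$ exists. Take a balanced division of weight at least $\Omega$, and give the removed objects to the collector. Measure the ordinary agents' utilities against $d$. Their total deficit $\Delta$ is at most $\varepsilon\Omega$, and their total surplus is at least $\Delta+\varepsilon/2$.

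A unit of mass is worth between $1$ and $1+\varepsilon L$ to each of them. Since $L\Delta\le1/2$, the agents with a surplus can release mass at least
$$\frac{\Delta+\varepsilon/2}{1+\varepsilon L}\ge\Delta.$$
This covers all deficits.

By [1, Lemma 1(b)], any allocation among $\nu$ agents can be replaced by one with at most $\nu-1$ shared objects, without lowering any utility. Apply this to the ordinary agents, and give out the private objects. The result is PROP and has at most $n-2$ shared objects.

Conversely, take a PROP allocation with at most $n-2$ shared objects, and consider only the main objects. The collector has mass at least $j-1/n$. Each ordinary agent has utility at least $d$, and hence mass at least $j-1/\nu-\eta$, where
$$\eta=\varepsilon Lj\le \frac1{n^3L}.$$
Some agent holds $j$ whole main objects. If she were ordinary, the total mass would be at least
$$j+(\nu-1)\Bigl(j-\frac1\nu-\eta\Bigr)+j-\frac1n=jn-1+\frac1{n\nu}-(\nu-1)\eta>jn-1.$$
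So she is the collector. Remove these $j$ objects, and give anything else she holds to an ordinary agent.

The ordinary agents now have total mass $\nu j-1$ and total utility at least $\nu d$. Their total weight is therefore at least $\Omega-1/2$. Moving mass at most $\nu\eta$ among them makes the division balanced and loses weight at most $L\nu\eta<1/2$. By Lemma 5, a cover of size at most $k$ exists. ∎

### 5.2 EF allocations: fixed $n$

**Theorem 3.** *For every fixed $n\ge3$, deciding whether an EF allocation with at most $n-2$ shared objects exists is NP-complete for additive valuations. This holds even with positive values and only three distinct valuations.*

*Proof.* We reduce from Partition. Scale the given positive numbers $a_1,\dots,a_k$ to have sum $1/3$. The question is whether some subset has sum $1/6$.

Put $j=k+2$ and create $jn-1$ objects, each with a *discount*:

- $k$ *number objects*, with discounts $a_1,\dots,a_k$;
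- two objects $h$ and $h'$, each with discount $1/3$;
- $n-3$ objects with discount $1/2$;
- the remaining *neutral* objects, with discount $0$.

The discounts sum to $\nu/2$. There are three kinds of agents.

- The *counter* values every object at $1$.
- Each of $n-2$ *plain agents* values $h$ at $1-1/(2\nu)$ and every other object at $1$.
- The *critic* values each object at its plain value minus its discount.

Put $\lambda=j-1/(2\nu)$. The total plain value is $n\lambda-1/2$, and the critic's total is $n(\lambda-1/2)$.

Suppose that a subset has sum $1/6$. Give the counter its number objects, the object $h$, and enough whole neutral objects to reach mass $j$. Give one plain agent $h'$ and the other number objects. Give each further plain agent one object with discount $1/2$. So far each plain agent has mass at most $j-1<\lambda$.

Lay the remaining neutral objects on a line. Cut it into $n-1$ intervals so that each plain agent reaches mass $\lambda$ and the critic gets mass $\lambda-1/2$. The masses add up to $jn-1$, and at most $n-2$ objects are cut.

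The counter has the greatest mass. A plain agent values the critic's bundle at $\lambda-1/2$ and every other bundle at $\lambda$. The critic values all bundles at $\lambda-1/2$. So the allocation is EF.

Conversely, take an EF allocation with at most $n-2$ shared objects. Some agent holds $j$ whole objects, so the counter has mass at least $j$. Her bundle has plain value at least $\lambda$, and hence so does the bundle of each plain agent. This leaves plain value at most $\lambda-1/2$ for the critic.

By proportionality, the critic values her own bundle at least at $\lambda-1/2$. Her values never exceed the plain values, so all these bounds are equalities. In particular, the counter has mass exactly $j$ and holds all of $h$. Every other agent has mass below $j$. So it is the counter who holds $j$ whole objects, and she holds nothing else.

The critic gets exactly $1/n$ of her total and envies nobody. She therefore values every bundle at $\lambda-1/2$. The discounts in the counter's bundle thus sum to $1/2$, and without $h$ they sum to $1/6$. All positive discounts outside the number objects are at least $1/3$. Hence the counter's number objects form a subset of sum $1/6$. ∎

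## 6. Conclusion

For generalized binary valuations, proportional division with $n-2$ shared objects is solvable in strongly polynomial time for any number $n\ge3$ of agents. With at least four agents, it fails only when the largest objects are wanted by everyone and someone is forced to take too much of them.

For general additive valuations, the problem is strongly NP-complete when $n$ is part of the input, and its envy-free version is NP-complete already for three agents. The first of these reductions needs many agents, which leaves the following question.

**Open problem 2.** For general additive valuations, can (*) be decided for proportionality in time $f(n)$ times a fixed polynomial in the input length?
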